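# Online LQR with an Unknown Noise Law: A Local Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear quadratic control when the learner knows neither the dynamics nor the law of the noise, which is assumed to be log-concave. For Gaussian noise the optimal regret over $T$ steps is of order $\sqrt T$. We determine the local minimax regret, up to logarithmic factors, around every symmetric log-concave law $f$ in every dimension. It equals $\sqrt{T/I_T(f)}$, where $I_T(f)$ is the smallest eigenvalue of the expected Hessian of the Cramér transform of $f$, truncated at level $\ln T$. A single algorithm attains this rate for all centered log-concave laws. The rate is polylogarithmic for uniform noise on a cube, and $T^{(d-1)/(2d+2)}$ for uniform noise on a $d$-dimensional ball. A learner who is told the law has polylogarithmic regret on the ball as well, so ignorance of the law can cost a power of $T$.

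## 1 Introduction

In the online linear quadratic regulator (LQR) problem, a learner steers a noisy linear system with unknown matrices and competes with the optimal controller. Regret of order $\sqrt T$, up to logarithms, is attainable [1, 2, 3]. Simchowitz and Foster [4] and Cassel, Cohen and Koren [5] proved that this order is necessary under Gaussian noise. Ziemann and Sandberg [6] derived such lower bounds from the Fisher information.

These results leave open the optimal regret for noise with infinite Fisher information. This includes the uniform and truncated laws that are common in robust control. We ask which laws permit regret below $\sqrt T$, and how much of the gain remains when the law is unknown.

The closest earlier work concerns identification. Li et al. [7] showed that set membership estimation has error $\tilde O(1/T)$ when the noise fills a cube, even one of unknown size. Xu and Li [8] obtained rates for known convex supports. Zeng, Yu and Ozay [9] proved that $1/T$ is optimal for the cube, and left more general bounded noise models open. We know of no earlier bound below $\sqrt T$ on the regret when both system matrices are unknown. In statistics, adaptation to an unknown irregular law has been studied for one-dimensional location problems [10, 11], and Feng et al. [12] learn a convex loss for regression with a scalar response.

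We answer both questions for symmetric log-concave noise, with no assumption on its support or smoothness. Let $\Lambda^*$ be the Cramér transform of the noise density $f$, and set
$$I_T(f)=\lambda_{\min}\Big(\mathbb E_{w\sim f}\big[\nabla^2\Lambda^*(w)\,\mathbf 1\{\Lambda^*(w)\le\ln T\}\big]\Big).$$
We give an algorithm that does not know $f$ and has regret $\tilde O(\sqrt{T/I_T(f)})$. This upper bound does not need symmetry. Conversely, around every symmetric $f$, no controller does better by more than a logarithmic factor, even if it is told the probability of every half-space up to a small relative error and an additive $O(1/T)$.

The proofs use the geometry of exponential tilts of log-concave measures, as in Klartag [13] and in the entropic barrier of Bubeck and Eldan [14]. The lower bound perturbs the system in the direction used in [4]. It hides this perturbation behind randomly placed cuts of the noise law, which are modeled on the cap coverings of Bárány and Larman [15].

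Section 2 sets up the model. Section 3 states the lower bound, and Section 4 presents and analyzes the algorithm. Section 5 computes examples and compares them with the case of a known law, and Section 6 concludes. The geometric lemmas and the lower bound are proved in Appendices A and B.

## 2 Model Definition

The state $x_t\in\mathbb R^d$ starts at $x_1=0$ and evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t .$$
The controller knows $T$. It chooses $u_t\in\mathbb R^p$ from the observed history and its own random seed. The cost matrices $Q,R\succ0$ are known.

For a stabilizable pair $(A,B)$, let $P$ solve the discrete algebraic Riccati equation. Put $\Psi=R+B^\top PB$ and $K=K(A,B)=-\Psi^{-1}B^\top PA$.

**Assumption 1.** The pair $(A,B)$ lies in a known closed Frobenius ball $\mathcal S$, of sufficiently small fixed radius, around a stabilizable pair $(A_\circ,B_\circ)$.

The radius is chosen so that $P$ and $K$ are smooth on $\mathcal S$, and so that all matrices $A+BK(A',B')$ with both pairs in $\mathcal S$ are strict contractions in one norm. This is possible because $A_\circ+B_\circ K_\circ$ contracts the norm $(x^\top P_\circ x)^{1/2}$.

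**Assumption 2.** The $w_t$ are i.i.d. with an unknown density $f\in\mathcal F$. Here $\mathcal F$ is the class of log-concave densities with mean zero and covariance between $b^{-1}\mathrm{Id}$ and $b\,\mathrm{Id}$, for a known $b$.

We use the terminal cost $x^\top Px$, which makes $u_t=Kx_t$ exactly optimal. Completing the square gives the regret as
$$
\begin{aligned}
\mathrm{Reg}_T&=\mathbb E\Big[\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)+x_{T+1}^\top Px_{T+1}\Big]-T\,\mathbb E[w_1^\top Pw_1]\\
&=\sum_{t=1}^T\mathbb E\big[(u_t-Kx_t)^\top\Psi(u_t-Kx_t)\big].
\end{aligned}\tag{1}
$$

For any log-concave density $f$, define
$$\Lambda(\theta)=\ln\mathbb E_fe^{\langle\theta,w\rangle},\qquad a_\theta(y)=\langle\theta,y\rangle-\Lambda(\theta),\qquad\Lambda^*(y)=\sup_\theta a_\theta(y),$$
$$J(L)=\mathbb E_f\big[\nabla^2\Lambda^*(w)\,\mathbf 1\{\Lambda^*(w)\le L\}\big].$$
A subscript indicates the density when needed. With $\ell=\ln T$, we have $I_T(f)=\lambda_{\min}(J_f(\ell))$.

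Write $f(H)=\int_Hf$. The neighborhood used for local optimality is
$$\mathcal N_T(f)=\big\{g\in\mathcal F:\ |g(H)-f(H)|\le\tfrac\varepsilon2f(H)+C_0/T\ \text{ for every half-space }H\big\}.$$
The constants $\varepsilon$ and $C_0$ depend only on $d$. They are fixed in Lemma 2 and Appendix B.

All results are for $T\ge T_0$. The constants $c,C,T_0$ and the $o(1)$ terms depend only on $d,p,b,Q,R,\mathcal S$, and never on $f$ or the controller. The symbol $\asymp$ denotes equality up to such constants, in the semidefinite order for matrices.

## 3 A Lower Bound

**Theorem 1.** Suppose that $A_\circ$ is invertible. Let $f$ be a log-concave density with $f(y)=f(-y)$ and covariance between $(2/b)\mathrm{Id}$ and $(b/2)\mathrm{Id}$. Then every controller satisfies
$$\sup_{(A,B)\in\mathcal S,\ g\in\mathcal N_T(f)}\mathrm{Reg}_T\ \ge\ \frac{c}{\ell^{\,d+3}}\sqrt{\frac{T}{I_T(f)}} .$$

The controller may depend on $f$. The truncation in $I_T$ has a simple meaning. A point with $\Lambda^*(y)>\ln T$ lies in a half-space of probability less than $1/T$, so $T$ samples cannot resolve the law near it. A sharp edge in that region helps a learner who knows where the edge is. The theorem shows that other learners cannot use its sharpness.

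The proof, in Appendix B, restricts $f$ to a random polytope whose facets each cut off probability $O(1/T)$. Under a suitable prior, the likelihood of the facet positions factorizes, with one sample maximum per pair of opposite facets.

## 4 Algorithm

### 4.1 The Truncated Cramér Loss

For $\Lambda(\theta)<\infty$, let $f_\theta=e^{a_\theta}f$ be the tilted density, with mean $m_\theta$ and covariance $\Sigma_\theta$. Then $\nabla\Lambda^*(m_\theta)=\theta$ and $\nabla^2\Lambda^*(m_\theta)=\Sigma_\theta^{-1}$. Put
$$\kappa(\theta)=\Lambda^*(m_\theta)=a_\theta(m_\theta),\qquad\nu(\theta)=(\theta^\top\Sigma_\theta\theta)^{1/2}.$$
The algorithm uses the loss
$$\rho_{f,L}(y)=\max_{\kappa(\theta)\le L}a_\theta(y).$$
This function is finite and convex, and it equals $\Lambda^*$ on $\{\Lambda^*\le L\}$. Let $\vartheta(y)$ be a measurable choice of maximizer. It is a subgradient of $\rho_{f,L}$ at $y$.

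The next three lemmas hold for all log-concave densities and all $L\ge1$, with constants depending only on $d$. They are proved in Appendix A.

**Lemma 1.**

(a) $c\Sigma_0^{-1}\preceq J(L)\preceq CLe^L\Sigma_0^{-1}$, and $J(L+1)\preceq CJ(L)$.

(b) $J(L+s)\preceq CL^d(1+s)e^sJ(L)$ for every $s\ge0$.

(c) If $\kappa(\theta)\le L$, then $\nu(\theta)\le CL$, $\ \Sigma_\theta^{-1}\preceq Ce^LJ(L)$ and $\theta\theta^\top\preceq CL^2e^LJ(L)$.

(d) There is a constant $\nu_0$ such that the set $\mathcal T(L)=\{m_\theta:\kappa(\theta)\le L,\ \nu(\theta)\le\nu_0\}$ satisfies
$$\mathbb E\big[\nabla^2\Lambda^*(w)\mathbf 1\{w\in\mathcal T(L)\}\big]\succeq cJ(L).$$

(e) If $r=(v^\top\Sigma_\theta^{-1}v)^{1/2}\le c$, then $\nabla^2\Lambda^*(m_\theta+v)\succeq\frac12\Sigma_\theta^{-1}$ and $\Lambda^*(m_\theta+v)\le\kappa(\theta)+Cr(1+\nu(\theta))$.

Write $f\approx_Lg$ if $f(H)\le(1+\varepsilon)g(H)+\varepsilon e^{-L}$ for every half-space $H$, and the same holds with $f$ and $g$ exchanged.

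**Lemma 2.** There is $\varepsilon=\varepsilon(d)\in(0,1)$ such that $f\approx_Lg$ implies $f\asymp g$ on $\mathcal T_g(L)$ and $J_f(L)\asymp J_g(L)$.

**Lemma 3.**

(a) If $f\approx_Lg$, the subgradient $\vartheta$ of $\rho_{g,L}$ satisfies $\mathbb E_f[\vartheta(w)\vartheta(w)^\top]\preceq CL^{d+2}J_g(L)$.

(b) For every half-space $H$ and vector $v$,
$$\max\{f(H+v),e^{-L}\}\le\exp\!\big(CLe^{L/2}|J_f(L)^{1/2}v|\big)\max\{f(H),e^{-L}\}.$$

### 4.2 The Controller

The controller uses certainty equivalence with random exploration and doubling epochs, as in [4]. In each epoch it fits the system using the current loss. It then fits a noise law to the residuals, and that law supplies the next loss.

---

**Algorithm 1: Cramér-Loss Controller**

1. **Initialization.** Set $n_0=\lceil\ell^{d+11}\rceil$, $n_k=2^kn_0$ and $L_k=2+k\ln2$. Set $K_0=K_\circ$ and $\sigma_0=1$. Fix a sequence that is dense in $\mathcal F$ in total variation. Repeat steps 2–5 for $k=0,1,\dots$ until time $T$.

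2. For $n_k$ steps, play $u_t=K_kx_t+\sigma_k\xi_t$, with independent $\xi_t$ uniform on $\{-1,1\}^p$. Write $z_t=(x_t,\xi_t)$.

3. Let $\hat M=[\hat M_1,\hat M_2]$ minimize $\sum_t\rho(x_{t+1}-Mz_t)$ over $M$, where the sum runs over the epoch. Use $\rho(y)=|y|^2$ if $k=0$, and $\rho=\rho_{g_k,L_k}$ otherwise.

4. Set $\hat B=\hat M_2/\sigma_k$ and $\hat A=\hat M_1-\hat BK_k$. Let $K_{k+1}$ be the optimal gain for the projection of $(\hat A,\hat B)$ onto $\mathcal S$.

5. Let $\hat F$ be the empirical law of the residuals $x_{t+1}-\hat Mz_t$. Let $g_{k+1}$ be the first density $g$ in the fixed sequence that satisfies
$$|g(H)-\hat F(H)|\le\tfrac\varepsilon4\big(g(H)+e^{-L_{k+1}}\big)\quad\text{for every half-space }H.$$
If there is none, take the first density in the sequence. Set
$$\sigma_{k+1}^2=\big(n_{k+1}\,\lambda_{\min}(J_{g_{k+1}}(L_{k+1}))\big)^{-1/2}.$$

---

Step 3 is a convex program. We make no claim about the computational cost of step 5.

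**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C\ell^{\,2d+15}\sqrt{\frac T{I_T(f)}} .$$

**Corollary 1.** Under the hypotheses of Theorem 1, the minimax regret over $\mathcal S\times\mathcal N_T(f)$ is $\sqrt{T/I_T(f)}$ up to powers of $\ln T$. Algorithm 1 attains it for all such $f$ simultaneously.

*Proof.* Every $g\in\mathcal N_T(f)$ satisfies $g\approx_Lf$ with $L=\ell-\ln(2C_0/\varepsilon)$. Lemmas 2 and 1(a) give $I_T(g)\asymp I_T(f)$. Now apply Theorems 1 and 2. ∎

To prove Theorem 2, we show that an accurate noise law yields an accurate system estimate, which in turn yields a noise law that is accurate at the next level.

*Proof of Theorem 2.* By Lemma 1(a), $\sigma_k\le1$. The common contraction therefore gives $|x_t|\le C\sum_{s<t}(1-c)^{t-s}(1+|w_s|)$. Log-concave laws have exponential tails, so $\mathbb E|x_t|^4\le C$. Moreover, with probability at least $1-T^{-4}$,
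$$\max_{t\le T}|z_t|\le C\ell.\tag{2}$$

We use one martingale bound. Let $Y_t$ be i.i.d. scalars, each independent of the preceding history, and let $h_t$ be predictable. For $n\le T$ and a fixed $h$, with probability at least $1-T^{-4}$, either $\max_t|h_t|>h$ or
$$\Big|\sum_{t=1}^nh_t(Y_t-\mathbb EY_t)\Big|\le C\ell h\Big(\sqrt{n\operatorname{Var}Y_1}+\|Y_1\|_{L^\ell}\Big).\tag{3}$$
To see this, replace $h_t$ by $h_t\mathbf 1\{|h_t|\le h\}$. Apply the Burkholder–Rosenthal inequality of order $\ell$, whose constant is $O(\ell)$ [16], and then Markov's inequality.

Fix a completed epoch $k$ and condition on its past. Write
$$n=n_k,\qquad L=L_k\le\ell,\qquad M=[A+BK_k,\ \sigma_kB].$$
Then $x_{t+1}=Mz_t+w_t$ and $e^L=e^2n/n_0$. The estimates in Steps 1–3 hold on (2), outside an event of conditional probability at most $CT^{-4}$.

**Step 1: the regressors.** After the first step of the epoch, $z_t=y_t+\zeta_t$, where $y_t=(Mz_{t-1},0)$ and $\zeta_t=(w_{t-1},\xi_t)$. The $\zeta_t$ are i.i.d. and centered, with covariance at least $c\,\mathrm{Id}$, and $y_t$ is determined before $\zeta_t$. Apply (3) to the entries on the right of
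$$z_tz_t^\top\succeq\zeta_t\zeta_t^\top+y_t\zeta_t^\top+\zeta_ty_t^\top .$$
Also, summing the dynamics shows that $(\mathrm{Id}-A-BK_k)\sum_tx_t=\sum_t(\sigma_kB\xi_t+w_t)+O(\ell)$, and the matrix on the left has a bounded inverse. We obtain
$$\sum_tz_tz_t^\top\succeq cn\,\mathrm{Id},\qquad\Big|\sum_tz_t\Big|\le C\ell\sqrt n.\tag{4}$$

**Step 2: from the law to the system.** We claim that if $k=0$, or if $g_k\approx_Lf$, then
$$\|J_f(L)^{1/2}(\hat M-M)\|_F\le C\ell^{d/2+3}/\sqrt n.\tag{5}$$
For $k=0$ this follows from the least squares formula, (3), (4) and $J_f(2)\preceq C\,\mathrm{Id}$.

For $k\ge1$, put $g=g_k$ and $J=J_g(L)$. By Lemma 2, it suffices to prove (5) with $J$ in place of $J_f(L)$. At the candidate $M-J^{-1/2}\Gamma$, the objective is
$$F(\Gamma)=\sum_t\rho(w_t+v_t),\qquad v_t=J^{-1/2}\Gamma z_t .$$
With $Y_t=J^{-1/2}\vartheta(w_t)$, we have
$$F(\Gamma)-F(0)=\Big\langle\sum_tY_tz_t^\top,\Gamma\Big\rangle+\sum_tD_t,$$
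where $D_t=\rho(w_t+v_t)-\rho(w_t)-\langle\vartheta(w_t),v_t\rangle\ge0$.

Consider the linear term. Lemma 3(a) gives $\mathbb E|Y_t|^2\le C\ell^{d+2}$, and Lemma 1(c) gives $|Y_t|^2\le C\ell^2e^L\le Cn$. Use (3) for the centered part of $Y_t$, and the second bound in (4) for its mean. This gives
$$\Big\|\sum_tY_tz_t^\top\Big\|_F\le C\ell^{d/2+3}\sqrt n.$$

For the remainder, define
$$G(w)=J^{-1/2}\nabla^2\Lambda_g^*(w)J^{-1/2}\,\mathbf 1\{w\in\mathcal T_g(L-1)\}.$$
Lemma 1(c) gives $\|G\|\le Ce^L$. Lemmas 1(a,d) and 2 give $\mathbb E_fG\asymp\mathrm{Id}$. Hence $\mathbb E_f\|G\|^2\le Ce^L$, and (3) yields
$$\Big\|\sum_tz_tz_t^\top\otimes(G(w_t)-\mathbb E_fG)\Big\|\le C\ell^3\big(\sqrt{ne^L}+e^L\big)=o(n).$$
Together with (4), this shows that $\sum_tz_tz_t^\top\otimes G(w_t)\succeq cn\,\mathrm{Id}$.

Now let $\|\Gamma\|_F=r=C_*\ell^{d/2+3}/\sqrt n$, with $C_*$ a large constant. If $w_t\in\mathcal T_g(L-1)$, then
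$$v_t^\top\nabla^2\Lambda_g^*(w_t)v_t\le Ce^Lr^2\ell^2=o(1).$$
By Lemma 1(e), the segment from $w_t$ to $w_t+v_t$ lies in $\{\Lambda_g^*<L\}$, where $\rho=\Lambda_g^*$. The Hessian along it is at least half its initial value. Thus $D_t\ge\frac14(\Gamma z_t)^\top G(w_t)(\Gamma z_t)$ for every $t$, and
$$F(\Gamma)-F(0)\ge cnr^2-C\ell^{d/2+3}\sqrt n\,r>0 .$$
This holds on the whole sphere of radius $r$. By convexity every minimizer lies inside it, which proves (5).

**Step 3: from the system to the law.** The residuals are $w_t+e_t$, with $e_t=(M-\hat M)z_t$. Put $L'=L_{k+1}+\ln(32/\varepsilon)$. By (2), (5) and Lemma 1(a),
$$L'e^{L'/2}\,|J_f(L')^{1/2}e_t|\le C\ell^{d/2+5}/\sqrt{n_0}=o(1).\tag{6}$$
Let $F_n$ be the empirical law of the $w_t$ in the epoch. The relative Vapnik–Chervonenkis inequality [17] gives, for all half-spaces $H$ at once,
$$|F_n(H)-f(H)|\le C\sqrt{f(H)\ell/n}+C\ell/n=o(1)\big(f(H)+e^{-L}\big).$$

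Given $H$, let $v$ be the vector $e_t$ whose component normal to $H$ is largest in absolute value. Then $\hat F(H)$ lies between $F_n(H+v)$ and $F_n(H-v)$. Lemma 3(b) at level $L'$ and (6) now give
$$|\hat F(H)-f(H)|\le\tfrac\varepsilon8\big(f(H)+e^{-L_{k+1}}\big).$$
So $f$ passes the test in step 5 with room to spare, and therefore some member of the dense sequence passes it too. The triangle inequality gives $g_{k+1}\approx_{L_{k+1}}f$.

**Step 4: the regret.** By induction, with probability at least $1-T^{-3}$, (2) holds, (5) holds in every completed epoch, and $g_k\approx_{L_k}f$ for every $k\ge1$. By Cauchy–Schwarz, the complementary event contributes $O(1)$ to (1).

On the good event, for $k\ge1$, Lemma 2 and (5) give $\|\hat M-M\|\le C\ell^{d/2+3}\sigma_k^2$. Therefore
$$\|K_{k+1}-K\|\le C\ell^{d/2+3}\sigma_k .$$
Epoch $k\ge2$ thus contributes at most $Cn_k(\ell^{d+8}\sigma_{k-1}^2+\sigma_k^2)$ to (1). By Lemmas 2 and 1(b),
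$$n_k\sigma_k^2\le C\sqrt{\frac{n_0e^{L_k}}{\lambda_{\min}(J_f(L_k))}}\le C\sqrt{\frac{n_0\,\ell^{d+1}\,T}{I_T(f)}}\le C\ell^{d+6}\sqrt{\frac T{I_T(f)}} .$$
There are $O(\ell)$ epochs. The first two contribute at most $Cn_0\ell^2$, which is absorbed because $T/I_T(f)\ge c/\ell$ by Lemma 1(a). ∎

## 5 Comparison with the Known-Law Model

### 5.1 Examples

In these examples $b$ is taken large enough for Theorem 1 to apply.

**Example 1 (Gaussian noise).** The Hessian of $\Lambda^*$ is constant, so $I_T\asymp1$ and the regret is $\tilde\Theta(\sqrt T)$.

**Example 2 (a curved edge).** Let $f(y)\propto(1-|y|^2)^{\beta-1}$ on the unit ball, with $\beta\ge1$, and put $\gamma=\beta+(d-1)/2$. The first coordinate $y_1$ has density proportional to $(1-y_1^2)^{\gamma-1}$.

Under the tilt $\theta=(t,0,\dots,0)$, the variable $t(1-y_1)$ converges with all moments to a Gamma law of shape $\gamma$ as $t\to\infty$. The other coordinates have variance of order $1/t$. Hence
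$$1-|m_\theta|\asymp1/t,\qquad\operatorname{tr}\Sigma_\theta^{-1}\asymp t^2,\qquad\kappa(\theta)=\gamma\ln t+O(1).$$
By rotation invariance, $I_T\asymp\int_{T^{-1/\gamma}}^1x^{\beta-3}\,dx$, with constants that also depend on $\beta$. The local minimax regret is therefore
$$\tilde\Theta\Big(T^{\frac12-\frac{2-\beta}{2\beta+d-1}}\Big)\quad\text{for }1\le\beta<2,\qquad\tilde\Theta(\sqrt T)\quad\text{for }\beta\ge2 .$$
For the uniform law ($\beta=1$) this is $\tilde\Theta(T^{(d-1)/(2d+2)})$.

**Example 3 (a flat edge).** Let $f(y)\propto\prod_i(1-y_i^2)^{\beta-1}$ on the cube, with $1\le\beta<2$. The Cramér transform is a sum over coordinates. By Lemma 1(a), $I_T$ has the same order as in Example 2 with $d=1$. The regret is $\tilde\Theta(T^{1-1/\beta})$ in every dimension, and it is polylogarithmic for the uniform law.

### 5.2 The Cost of Not Knowing the Law

The polynomial regret for uniform noise on the ball comes entirely from uncertainty about the law. This follows from a set membership argument of the kind used in [7, 8].

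**Proposition 1.** If the noise is known to be uniform on the unit ball, some controller has regret at most $\ell^{C}$ on $\mathcal S$.

*Proof.* Run Algorithm 1 without step 5, with $\sigma_k^2=1/n_k$. In step 3, choose any $\hat M$ whose residuals all lie in the ball. Here $|z_t|\le C$ always.

Fix an epoch of length $n$ and a matrix $\Delta$ with $\|\Delta\|_F=r=\ell^2/n$. Let $\zeta_t$ be as in Step 1, and let $\zeta_t'$ be an independent copy. The variable $|\Delta(\zeta_t-\zeta_t')|$ is at most $Cr$ and has second moment at least $cr^2$. Hence, given the history before $\zeta_t$, we have $|\Delta z_t|\ge cr$ with probability at least $c$.

Translating the ball by at least $cr$ moves volume at least $cr$ outside it, while a shell of width $c'r$ has volume at most $Cc'r$. For a small constant $c'$, the event $|w_t+\Delta z_t|>1+c'r$ therefore has conditional probability at least $cr$. Using every second step, it occurs in the epoch with probability at least $1-e^{-c\ell^2}$.

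A union bound over a net of constant size now excludes all $\Delta$ of norm $r$. The set of feasible errors is convex and contains $0$, so $\|\hat M-M\|_F<r$. Thus $\|K_{k+1}-K\|^2\le C\ell^4/n_k$, and (1) gives the claim. ∎

## 6 Conclusion

We have shown that $\sqrt{T/I_T(f)}$ is the local minimax regret of online LQR with an unknown symmetric log-concave noise law, up to logarithmic factors. One controller attains it for all such laws. For $d\ge2$, it can exceed the known-law regret by a power of $T$.

The lower bound assumes symmetry, which keeps the perturbed laws centered, and an invertible nominal matrix $A_\circ$. The upper bound needs neither. It remains open to remove the symmetry assumption, to find the sharp logarithmic and dimensional factors, and to make the density-fitting step efficient.

## Appendix A: Proofs of Lemmas 1–3

### A.1 Local Geometry

We use three published facts.

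- Marginals of log-concave densities are log-concave, and so are their one-dimensional survival functions [18].
- Every isotropic log-concave density $h$ satisfies [18, 19]
$$c\,\mathbf 1\{|y|\le c\}\le h(y)\le Ce^{-c|y|}.\tag{7}$$
- If $\{\Lambda<\infty\}$ is open, then $\theta\mapsto m_\theta$ is a diffeomorphism from it onto the interior of the convex support [20].

Openness follows from (7) applied to $f_\theta$. Supporting hyperplanes have probability zero, so $\Lambda^*=\infty$ outside the interior of the support. The sublevel sets of $\Lambda^*$ and of $\kappa$ are therefore compact.

Write $\|\eta\|_\theta^2=\eta^\top\Sigma_\theta\eta$ and $\|v\|_{\theta,*}^2=v^\top\Sigma_\theta^{-1}v$. Let $\mathcal B(\theta,r)$ be the ball of radius $r$ around $\theta$ in $\|\cdot\|_\theta$, and let $\mu(d\theta)=(\det\Sigma_\theta)^{1/2}d\theta$. Applying (7) to $f_\theta$ gives
$$f(y)\asymp e^{-a_\theta(y)}(\det\Sigma_\theta)^{-1/2}\qquad\text{if }\|y-m_\theta\|_{\theta,*}\le c.\tag{8}$$
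So the substitution $y=m_\theta$ turns $f(y)\,dy$ into $e^{-\kappa}d\mu$, up to constants. In particular,
$$J(L)\asymp\int_{\kappa\le L}e^{-\kappa(\theta)}\Sigma_\theta^{-1}\,\mu(d\theta).\tag{9}$$

By (7), tilting an isotropic log-concave density by a small $\eta$ changes its first two moments by $O(|\eta|)$. Hence there is a constant $r_0\le\frac12$ such that, for $\|\eta\|_\theta\le r_0$,
$$(1-C\|\eta\|_\theta)\Sigma_\theta\preceq\Sigma_{\theta+\eta}\preceq(1+C\|\eta\|_\theta)\Sigma_\theta,\qquad Cr_0\le\tfrac12.\tag{10}$$
Thus $\mu(\mathcal B(\theta,r))\asymp r^d$ for $r\le r_0$. Integrating (10), and using $\nabla\kappa(\theta)=\Sigma_\theta\theta$, gives $\|m_{\theta+\eta}-m_\theta\|_{\theta,*}\le2\|\eta\|_\theta$ and
$$\tfrac14\|\eta\|_\theta^2\le\Lambda(\theta+\eta)-\Lambda(\theta)-\langle\eta,m_\theta\rangle\le\|\eta\|_\theta^2,\tag{11}$$
$$\kappa(\theta+\eta)=\kappa(\theta)+\eta^\top\Sigma_\theta\theta+O\big(\|\eta\|_\theta^2(1+\nu(\theta))\big).\tag{12}$$
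Maximizing the concave function $\eta\mapsto a_{\theta+\eta}(m_\theta+v)$ and using (11) shows that
$$\|v\|_{\theta,*}\le r_0/5\ \Longrightarrow\ m_\theta+v=m_{\theta+\eta}\ \text{ with }\ \|\eta\|_\theta\le4\|v\|_{\theta,*}.\tag{13}$$
The middle expression in (11) is convex in $\eta$ and equals $\kappa(\theta)$ at $\eta=-\theta$. Therefore
$$\kappa\le\nu^2\ \text{ if }\nu\le r_0,\qquad\kappa\ge r_0\nu/4\ \text{ if }\nu\ge r_0.\tag{14}$$

We need two families of sets.

**Descent sets.** Suppose that $\nu=\nu(\theta)\ge r_0$. For a small constant $r$, let
$$\mathcal D(\theta)=\{\theta+\eta:\ \|\eta+r\theta/\nu\|_\theta\le r/2\}\subset\mathcal B(\theta,r_0/4).$$
By (12), $\kappa\le\kappa(\theta)-r\nu/4$ on this set. Its $\mu$-measure is at least $c$, so
$$e^{-\kappa(\theta)}\Sigma_\theta^{-1}\preceq Ce^{-r\nu(\theta)/4}\int_{\mathcal D(\theta)}e^{-\kappa(\theta')}\Sigma_{\theta'}^{-1}\,\mu(d\theta').\tag{15}$$
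By (10), $\mu\{\theta:\theta'\in\mathcal D(\theta)\}\le C$ for each $\theta'$. Integrating (15) in $\theta$ therefore loses only a constant through overlaps.

**Covering sets.** Fix $y$, and write $\vartheta=\vartheta(y)$ and $\rho=\rho_{f,L}(y)$. The function $s\mapsto\kappa(s\vartheta)$ is nondecreasing on $[0,1]$, so each $s\vartheta$ is feasible. Optimality at $s=1$ gives $\langle\vartheta,y-m_\vartheta\rangle\ge0$, that is, $\rho\ge\kappa(\vartheta)$. If $\kappa(\vartheta)<L$, then $\vartheta$ is an unconstrained maximizer and $\rho=\Lambda^*(y)$. Thus
$$\rho\ge\kappa(\vartheta),\qquad\rho\ge\min\{\Lambda^*(y),L\}.$$
Let $\mathcal E(y)$ be the half of $\mathcal B(\vartheta,c/L)$ on which $\langle\theta-\vartheta,y-m_\vartheta\rangle\ge0$. Then $\mu(\mathcal E(y))\ge cL^{-d}$. By (11), (12) and (14), every $\theta\in\mathcal E(y)$ satisfies
$$\kappa(\theta)\le L+1,\qquad a_\theta(y)\ge\rho-1\ge\kappa(\theta)-2.\tag{16}$$

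### A.2 Proof of Lemma 1

**(a)** Restricting (9) to $\mathcal B(0,r_0/2)\subset\{\kappa\le1\}$ gives the lower bound.

If $L<\kappa(\theta)\le L+rr_0/4$, then $\nu(\theta)\ge r_0$ by (14), and $\mathcal D(\theta)\subset\{\kappa\le L\}$. Integrating (15) gives $J(L+rr_0/4)\preceq CJ(L)$. A bounded number of repetitions gives $J(L+1)\preceq CJ(L)$.

For the upper bound, affine equivariance lets us assume that $f$ is isotropic. Consider the density of $\langle\theta,w\rangle$ at the point $\langle\theta,m_\theta\rangle$. By (7) in dimension one, it is at least $c/\nu(\theta)$ under $f_\theta$ and at most $C/|\theta|$ under $f$. The ratio of these two densities is $e^{\kappa(\theta)}$. By (14), it follows that $|\nabla\Lambda^*|\le CLe^L$ on $\{\Lambda^*\le L\}$.

Fix a unit vector $e$. On every line parallel to $e$, the integral of $\partial_e^2\Lambda^*$ over this convex set is at most $CLe^L$. Integrating over the lines, with the envelope (7), gives $e^\top J(L)e\le CLe^L$.

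**(b)** Suppose that $L<\Lambda^*(y)\le L+s$ and $\theta\in\mathcal E(y)$. By (16), $f(y)\le e^{2-\kappa(\theta)}f_\theta(y)$. The Cramér transform of $f_\theta$ is $\Lambda^*-a_\theta$. It has the same Hessian as $\Lambda^*$, and it is at most $s+1$ at $y$. Averaging over $\mathcal E(y)$ and integrating in $y$ gives
$$J_f(L+s)-J_f(L)\preceq CL^d\int_{\kappa\le L+1}e^{-\kappa(\theta)}J_{f_\theta}(s+1)\,\mu(d\theta).$$
Part (a) gives $J_{f_\theta}(s+1)\preceq C(1+s)e^s\Sigma_\theta^{-1}$. Now use (9) and $J(L+1)\preceq CJ(L)$.

**(c)** The bound on $\nu$ is (14). The bound on $\Sigma_\theta^{-1}$ follows from (15) if $\nu\ge r_0$. If $\nu<r_0$, it follows from (a) and $\Sigma_\theta\asymp\Sigma_0$. Finally, $\theta\theta^\top\preceq\nu^2\Sigma_\theta^{-1}$ by Cauchy–Schwarz.

**(d)** Integrate (15) over $\{\kappa\le L,\ \nu>\nu_0\}$. This part of the integral in (9) is at most $Ce^{-r\nu_0/4}$ times the whole. Choose $\nu_0$ so that the factor is at most $\frac12$.

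**(e)** This follows from (13), (10) and (12). ∎

### A.3 Proof of Lemma 2

Unmarked quantities refer to $g$. Fix $\theta$ with $\kappa(\theta)\le L$ and $\nu(\theta)\le\nu_0$. We first show that, for any $\tau>0$, a sufficiently small $\varepsilon=\varepsilon(d,\tau)$ ensures
$$|\Lambda_f-\Lambda_g|\le\tau\quad\text{on }\mathcal B(\theta,r_0).\tag{17}$$

Take $\theta'\ne0$ in this ball. Then $\kappa'=\kappa(\theta')\le L+C$ and $\nu(\theta')\le C$. Put $X=a_{\theta'}(w)$ and $U_f(t)=e^t\Pr_f(X\ge t)$, and define $U_g$ in the same way. Both functions are log-concave, and
$$\int U_g=1,\qquad\int U_f=e^{\Lambda_f(\theta')-\Lambda_g(\theta')},\qquad|U_f(t)-U_g(t)|\le\varepsilon U_g(t)+\varepsilon e^{t-L}.$$
Under $g_{\theta'}$, the variable $X$ is log-concave with mean $\kappa'$ and bounded variance. A change of measure therefore gives
$$U_g(\kappa'+t)\le Ce^{-ct}\ \text{ for }t\ge0,\qquad U_g(\kappa'-C_1)\ge c,$$
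for a constant $C_1$. The first bound uses (7), and the second uses Chebyshev's inequality.

Choose $t_1$ large, and then $\varepsilon$ small in terms of $t_1$. Then $U_f(\kappa'-C_1)\ge c$ and $U_f(\kappa'+t_1)\le Ce^{-ct_1}$. By log-concavity, $U_f$ decays beyond $\kappa'+t_1$ at an exponential rate of at least $c$. Splitting the integrals at that point gives
$$\Big|\int U_f-1\Big|\le C\varepsilon e^{t_1}+Ce^{-ct_1},$$
which proves (17).

Now use affine coordinates in which $g_\theta$ is isotropic. Let $\lambda$, $\bar m$ and $\bar\Sigma$ be the log-Laplace transform, mean and covariance of $f_\theta$ in these coordinates. By (11) and (17),
$$|\eta|^2/4-2\tau\le\lambda(\eta)\le|\eta|^2+2\tau\qquad\text{for }|\eta|\le r_0.$$
The upper bound gives $\bar\Sigma\preceq C\,\mathrm{Id}$. With Jensen's inequality at $|\eta|=\sqrt\tau$, it also gives $|\bar m|\le3\sqrt\tau$. When $|\eta|$ is a small constant, (11) applied to $f$ gives $\lambda(\eta)+\lambda(-\eta)\le2\eta^\top\bar\Sigma\eta$. Hence $\bar\Sigma\succeq c\,\mathrm{Id}$ once $\tau$ is small.

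Let $y=m_\theta$. By (8) and (17), $f(y)\asymp g(y)$. By (13) applied to $f$, the point $y$ is the mean of a tilt of $f$ whose parameter is within $O(\sqrt\tau)$ of $\theta$. By (10) and (17),
$$\nabla^2\Lambda_f^*(y)\asymp\nabla^2\Lambda_g^*(y),\qquad\Lambda_f^*(y)\le\Lambda_g^*(y)+\tau\le L+1 .$$
Integrating over $\mathcal T_g(L)$ and using Lemma 1(d) gives $J_f(L+1)\succeq cJ_g(L)$. Lemma 1(a), and the same argument with $f$ and $g$ exchanged, complete the proof. ∎

### A.4 Proof of Lemma 3

**(a)** All tilts refer to $g$. By $\vartheta\vartheta^\top\preceq CL^2\Sigma_\vartheta^{-1}$ and (16),
$$\vartheta(y)\vartheta(y)^\top\preceq CL^{d+2}\int_{\kappa\le L+1}\mathbf 1\{a_\theta(y)\ge\kappa(\theta)-2\}\,\Sigma_\theta^{-1}\,\mu(d\theta).$$
By Markov's inequality, the half-space in the indicator has $g$-probability at most $e^{2-\kappa(\theta)}$. Its $f$-probability is therefore at most $Ce^{-\kappa(\theta)}$. Take expectations, and use (9) and Lemma 1(a).

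**(b)** Let $u$ be the unit normal pointing into $H$, and let $S(t)=\Pr(\langle u,w\rangle\ge t)$. Choose $t_*$ with $S(t_*)=e^{-L}$, and put $\lambda=-S'(t_*)/S(t_*)>0$. Since $S$ is log-concave, $\ln\max\{S,e^{-L}\}$ is $\lambda$-Lipschitz.

Let $X=\lambda(\langle u,w\rangle-t_*)/2$. Then $\Pr(X\ge0)=e^{-L}$ and $\Pr(X\ge x)\le e^{-L-2x}$ for $x\ge0$. Hence $\mathbb Ee^X\ge e^{-L}$ and $\mathbb E[Xe^X]\le2e^{-L}$. For $\theta=\lambda u/2$ this gives
$$\kappa(\theta)=\frac{\mathbb E[Xe^X]}{\mathbb Ee^X}-\ln\mathbb Ee^X\le L+2 .$$
Lemma 1(a,c) now yields $\lambda|\langle u,v\rangle|\le CLe^{L/2}|J(L)^{1/2}v|$, which proves the claim. ∎

## Appendix B: Proof of Theorem 1

Write $I=I_T(f)$, and let $e$ be a unit vector with $e^\top J(\ell)e=I$. We may assume that the supremum in the theorem is at most $\sqrt{T/I}$, since otherwise there is nothing to prove.

**Step 1: the cuts.** Choose a maximal family $\theta_1,\dots,\theta_m$ in the compact set $\{\kappa=\ell+2\}$ such that the balls $\mathcal B(\theta_j,r_0/4)$ are disjoint. The sets $\mathcal D(\theta_j)$ are then disjoint, so (15) and Lemma 1 give
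$$\sum_j\theta_j\theta_j^\top\preceq C\ell^2\sum_j\Sigma_{\theta_j}^{-1}\preceq C\ell^2\,T\,J(\ell).\tag{18}$$
For $\omega\in[0,1]^m$, define
$$s_j(y)=|\langle\theta_j,y\rangle|-\Lambda(\theta_j)-\ell,\qquad W_\omega=\{y:\ s_j(y)\le\omega_j\text{ for all }j\}.$$
Let $Z_\omega=f(W_\omega)$ and $g_\omega=f\mathbf 1_{W_\omega}/Z_\omega$. Each $g_\omega$ is symmetric and log-concave. We claim that
$$\{\Lambda^*\le\ell\}\subset W_\omega\subset\{\Lambda^*\le\ell+2\}.\tag{19}$$

The first inclusion holds because $\Lambda$ is even, so that $s_j\le\Lambda^*-\ell$. For the second, let $\kappa(\theta)=\ell+2$. By maximality and (10), some $\theta_j$ lies in $\mathcal B(\theta,r_0)$. Then (11) gives $s_j(m_\theta)\ge2-r_0^2>1$. So the convex set $W_\omega$ contains $0$ and misses the surface $\{\Lambda^*=\ell+2\}$, which proves (19).

Since $\nu(\theta_j)\ge r_0$, the variable $a_{\theta_j}(w)$ has a bounded density under $f_{\theta_j}$. Under $f$, its density at $t$ is therefore at most $Ce^{-t}$. Consequently,
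$$\text{on }(-1,\infty),\text{ the law of }s_j(w)\text{ has density and total mass at most }C/T.\tag{20}$$

**Step 2: the laws lie in $\mathcal N_T(f)$.** We first show that $\Pr_h(\Lambda_h^*(w)>s)\to0$ as $s\to\infty$, uniformly over log-concave densities $h$. Assume that $h$ is isotropic, and let $U=\{h\ge t\}$ for a small $t$.

By (7) and convexity, $U$ contains the ball of radius $ct^2$ around each point of $(1-t^2)U$. Jensen's inequality on that ball gives $\Lambda_h^*\le\ln(Ct^{-2d-1})$ at its center. Since $\operatorname{vol}U\le1/t$, the probability outside $(1-t^2)U$ is at most
$$Ct+\int\min\{t,Ce^{-c|y|}\}\,dy,$$
which tends to $0$ with $t$.

In particular $Z_\omega=1-o(1)$, and the covariance of $g_\omega$ differs from that of $f$ by $o(1)$. Thus $g_\omega\in\mathcal F$ and $g_\omega\le(1+\varepsilon/2)f$. It follows that (20) also holds under $g_\omega$.

Fix $s$ so that the uniform tail probability above is at most $\varepsilon/2$, and set $C_0=e^s$. If $f(H)\ge C_0/T$, the conditional density $h=f\mathbf 1_H/f(H)$ satisfies
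$$\Lambda_h^*\ge\Lambda_f^*+\ln f(H)\ge\Lambda_f^*-\ell+s.$$
By (19), $f(H\setminus W_\omega)\le\frac\varepsilon2f(H)$. Smaller half-spaces lose mass at most $C_0/T$. Hence $g_\omega\in\mathcal N_T(f)$.

**Step 3: the prior and the systems.** Give $\omega$ the prior density proportional to
$$Z_\omega^T\prod_j(1-\omega_j)^2,$$
and put $\tau_j=1-\omega_j$. Changing one coordinate of $\omega$ changes $Z_\omega$ by at most $C/T$, and hence changes $Z_\omega^T$ by a bounded factor. The marginal density of $\omega_j$ is thus at most $C\tau_j^2$, so
$$\mathbb E\,\tau_j^{-2}\le C.\tag{21}$$
The factor $Z_\omega^T$ cancels the normalization of the likelihood. After averaging over $\omega$, the noise sequence has the log-concave density
$$q(w_1,\dots,w_T)\propto\prod_tf(w_t)\prod_j(1-M_j)_+^3,\qquad M_j=\max\{0,\max_ts_j(w_t)\}.$$

Let $v$ be a unit vector in $\mathbb R^p$, and let $\delta^2=\ell^{-(d+3)}(TI)^{-1/2}$. For $i\in\{-1,0,1\}$, consider the system
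$$A^{(i)}=A_\circ-i\delta\,ev^\top K_\circ,\qquad B^{(i)}=B_\circ+i\delta\,ev^\top .$$
It lies in $\mathcal S$ because $\delta=o(1)$. Let $\mathbb P_i$ be the joint law of the seed and the trajectory under this system, averaged over the prior. Define the following functions of the seed and trajectory:
$$w_t=x_{t+1}-A_\circ x_t-B_\circ u_t,\qquad\alpha_t=\delta\langle v,u_t-K_\circ x_t\rangle .$$
Given the seed, the trajectory has density $q_i=q\big((w_t-i\alpha_te)_{t\le T}\big)$ under $\mathbb P_i$. By (1) and the assumed bound on the regret,
$$\mathbb E_0\sum_t\alpha_t^2\le C\delta^2\sqrt{T/I}=\frac{C}{\ell^{d+3}I}.\tag{22}$$

**Step 4: $\mathbb P_1$ and $\mathbb P_{-1}$ are close.** Let $D=2\ln q_0-\ln q_1-\ln q_{-1}\in[0,\infty]$. The Hellinger affinity of $\mathbb P_1$ and $\mathbb P_{-1}$ is at least $\mathbb E_0e^{-D/2}$. We show that $D\to0$ in $\mathbb P_0$-probability, uniformly in $f$ and the controller. Their total variation distance is then $o(1)$.

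We include $\omega$ and the seed in the filtration. Then $\alpha_t$ is predictable, and $w_t$ has conditional density $g_\omega\le2f\mathbf 1\{\Lambda^*\le\ell+2\}$.

*The factors $f(w_t)$.* Let $\phi=-\ln f$ and
$$d_\alpha(y)=\min\{1,\ \phi(y+\alpha e)+\phi(y-\alpha e)-2\phi(y)\}.$$
For $\kappa(\theta)\le\ell+3$, let $U_\theta=\{y:\|y-m_\theta\|_{\theta,*}\le c/\ell\}$. On this set $f\le Ce^{-\kappa(\theta)}f_\theta$.

Use coordinates in which $f_\theta$ is isotropic. By (7), the convex function $-\ln f_\theta$ is bounded on a ball of constant radius, and hence $C$-Lipschitz on the concentric ball of half that radius. It has the same second differences as $\phi$. Along a line, the integral of a second difference with step $r$ is at most $r^2$ times the variation of the derivative. This gives
$$\int_{U_\theta}d_\alpha f\le Ce^{-\kappa(\theta)}\alpha^2\,e^\top\Sigma_\theta^{-1}e$$
when $\|\alpha e\|_{\theta,*}\le c$. For larger steps, the same bound follows from $d_\alpha\le1$.

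Each $y$ with $\Lambda^*(y)\le\ell+2$ lies in $U_\theta$ for a set of $\theta\in\{\kappa\le\ell+3\}$ of $\mu$-measure at least $c\ell^{-d}$. Integrating in $\theta$ gives $\int d_\alpha\,g_\omega\le C\ell^d\alpha^2I$. By (22), $\mathbb E_0\sum_td_{\alpha_t}(w_t)=o(1)$. When this sum is below $1$, it equals the contribution of the factors $f(w_t)$ to $D$. That contribution thus tends to $0$ in probability.

*Which samples affect the maxima.* Put $s_{jt}=s_j(w_t)$ and $\gamma_{jt}=|\alpha_t\langle\theta_j,e\rangle|$. Let
$$\mathcal R_j=\{t:\ s_{jt}>-1\}.$$
By Markov's inequality and (22), with probability $1-o(1)$ we have $\alpha_t^2\,e^\top\nabla^2\Lambda^*(w_t)e\le c/\ell^2$ for all $t$. On this event, Lemma 1(e) gives
$$s_j(w_t+r\alpha_te)\le\Lambda^*(w_t+r\alpha_te)-\ell\le3\qquad\text{for }|r|\le4.$$
Suppose that $s_j(w_t+i\alpha_te)>0$ for some $i\in\{-1,0,1\}$. Moving three further steps in the increasing direction raises $s_j$ by $3\gamma_{jt}$. Hence $\gamma_{jt}<1$, and so $t\in\mathcal R_j$. Only indices in $\mathcal R_j$ therefore affect the three maxima $M_j^{(i)}$ that appear in $q_i$.

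*The factors $(1-M_j)^3$.* Add an index $0$ with $s_{j0}=\gamma_{j0}=0$, and define
$$X_1=\sum_j\sum_{t\in\mathcal R_j}\frac{\gamma_{jt}^2}{\tau_j^2},\qquad
X_2=\sum_j\frac1{\tau_j}\sum_{\substack{t'<t\\ t,t'\in\mathcal R_j\cup\{0\}}}\big(\gamma_{jt}+\gamma_{jt'}-|s_{jt}-s_{jt'}|\big)_+ .$$
Suppose that $X_1<\frac14$. Then each maximum moves by at most $\max_{t\in\mathcal R_j\cup\{0\}}\gamma_{jt}\le\tau_j/2$, while $1-M_j^{(0)}\ge\tau_j$. Taylor's formula for $-3\ln(1-M)$ bounds the contribution of factor $j$ to $D$ by
$$\frac3{\tau_j}\big(M_j^{(1)}+M_j^{(-1)}-2M_j^{(0)}\big)+\frac{12}{\tau_j^2}\sum_{t\in\mathcal R_j}\gamma_{jt}^2 .$$

Let $M_j^{(1)}$ and $M_j^{(-1)}$ be attained at $t$ and $t'$. For indices in $\mathcal R_j$, the function $s_j$ is affine between $w_t-\alpha_te$ and $w_t+\alpha_te$, because $|\langle\theta_j,w_t\rangle|>\ell-1$. If $t=t'$, the bracket is therefore at most $0$. Otherwise it is at most $\gamma_{jt}+\gamma_{jt'}-|s_{jt}-s_{jt'}|$. All these factors together thus contribute at most $12X_1+3X_2$ to $D$.

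To bound $X_1$ and $X_2$, set
$$V=\frac1T\sum_j\frac{\langle\theta_j,e\rangle^2(1+|\mathcal R_j|)}{\tau_j^2}.$$
By (18), (20) and (21), $\mathbb E_0V\le C\ell^2I$. With (22), this shows that $V\sum_t\alpha_t^2\to0$ in probability.

Regard $X_1$ and $X_2$ as sums over $t$ of nonnegative adapted terms. Let $\bar X_1$ and $\bar X_2$ be the sums of the conditional expectations of these terms. By (20) and $\int(\gamma-|x|)_+\,dx=\gamma^2$,
$$\bar X_1\le CV\sum_t\alpha_t^2,\qquad\bar X_2\le CV\sum_t\alpha_t^2+CX_1 .$$
Any such sum satisfies $\Pr(X\ge a)\le a'/a+\Pr(\bar X>a')$. This follows by stopping before $\bar X$ exceeds $a'$ and applying Markov's inequality. Hence $X_1\to0$, and then $X_2\to0$, in probability. This proves that $D\to0$.

**Step 5: the regret.** All systems on the line defined in Step 3 have the same closed-loop matrix under $K_\circ$, namely
$$A_{\rm cl}=A_\circ+B_\circ K_\circ=(\mathrm{Id}+B_\circ R^{-1}B_\circ^\top P_\circ)^{-1}A_\circ .$$
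This matrix is invertible. The gain $K_\circ$ has cost matrix $P_\circ$ on all these systems. Thus $P\preceq P_\circ$ along the line, and the derivative of $P$ vanishes at its center. Differentiating
$$K-K_\circ=-\Psi^{-1}(B^\top PA_{\rm cl}+RK_\circ)$$
there gives $-\Psi_\circ^{-1}ve^\top P_\circ A_{\rm cl}$, which has norm at least $c$. The optimal gains therefore satisfy $\|K^{(1)}-K^{(-1)}\|\ge c\delta$. Choose a unit vector $a$ such that $|(K^{(1)}-K^{(-1)})x|\ge c\delta|\langle a,x\rangle|$ for all $x$.

Given $\omega$ and the past, $\langle a,x_{t+1}\rangle$ has density at most $C$. Its absolute value thus exceeds $c$ with conditional probability at least $\frac12$. By Azuma's inequality, $\sum_{t\le T}\langle a,x_t\rangle^2\ge cT$ with $\mathbb P_1$-probability $1-o(1)$. On that event, the sums $S_i=\sum_t|u_t-K^{(i)}x_t|^2$ satisfy
$$S_1+S_{-1}\ge\tfrac12\sum_t|(K^{(1)}-K^{(-1)})x_t|^2\ge2c\,\delta^2T .$$

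By Step 4, $\mathbb P_1$ and $\mathbb P_{-1}$ are within $o(1)$ in total variation. So $\mathbb P_i(S_i\ge c\delta^2T)\ge\frac13$ for at least one $i\in\{-1,1\}$. By (1), the regret on that system, averaged over the prior, is at least
$$c\,\delta^2T=c\,\ell^{-(d+3)}\sqrt{T/I}.$$
The prior is supported on $\mathcal N_T(f)$, so the theorem follows. ∎
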